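# Long-run lot sizing with carbon emission constraints: exact optimization is undecidable for rolling windows of three or more periods

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lot sizing; Carbon emission; Cyclic planning; Complexity; Undecidability

## Abstract

We study single-item uncapacitated lot sizing with several supplying modes and a limit on the average carbon emission per unit. The data repeat from season to season, and the criterion is the long-run average cost. With a periodic, cumulative or global limit, the optimal cost is computable in polynomial time, provided that a season has positive demand and holding cost and that the first period offers a mode strictly below the limit. With a rolling limit, no algorithm can decide whether the optimal cost is at most a given rational number. This holds for every fixed window length $R\ge3$, with two modes whose data are seasonal. For every fixed $R\ge7$, it holds for one explicit list of six time-invariant modes, only the demand being seasonal. Over a finite horizon, the rolling case is strongly *NP*-hard for every fixed $R\ge2$, with two time-dependent modes.

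## 1. Introduction

A limit on the carbon emitted per unit of product must specify the time span over which emissions are averaged. Absi, Dauzère-Pérès, Kedad-Sidhoum, Penz and Rapine [1] brought this question into lot sizing. They average over each period (periodic constraint), over all periods so far (cumulative), over the whole horizon (global), or over any $R$ consecutive periods (rolling). They prove that the first case is polynomial and that the other three are *NP*-hard.

Two questions remain after their analysis. They criticize the global constraint for its dependence on the horizon length $T$, and favor the rolling constraint as more realistic and less sensitive to $T$. Yet no horizon-free version of the models is analyzed. Moreover, their hardness result for the rolling constraint takes $R=T$, where it coincides with the global constraint. It says nothing about windows of fixed length.

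Later studies have added fixed emissions [2] or inventory bounds [15] to models with a limit in each period. A cap on total emissions over a finite horizon is modeled by Benjaafar et al. [3] and studied algorithmically by Retel Helmrich et al. [16].

Without carbon constraints, the horizon-free problem is well understood. Graves and Orlin [6] formulate lot sizing with cyclic data as a minimum cost-to-time ratio cycle problem, and show that a cyclic plan is optimal. Cyclic versions of *NP*-hard problems are often *PSPACE*-complete [14], and thus still solvable in finite time. We know of no earlier undecidability result for a deterministic single-item lot-sizing model.

Undecidability is more familiar in control theory. Piecewise affine maps of the plane simulate Turing machines [11,13]. Blondel et al. [4] combine this simulation with a theorem of Hooper [8] to show that mortality of such maps is undecidable, and Kari [10] follows the same route for tilings. Löfberg [12] has recently obtained undecidability for the stability of linear model predictive control. We borrow the planar encoding and the use of Hooper's theorem from this literature. The new step is to make a cost-minimizing planner carry out the simulation, with one item, no capacities, and fixed-plus-linear costs.

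Our main result is that the long-run criterion separates the rolling constraint from the other three. Under the mild assumptions of Section 2, those three are polynomial. The rolling case is undecidable for every fixed $R\ge3$. For every fixed $R\ge7$, which includes a twelve-month rolling average, this remains true for the single plant of Table 2. Its costs, emission factors and emission limit never change, and the Turing machine is encoded in the seasonal demand alone. For some demands, this plant has no optimal cyclic plan. We also settle the finite-horizon complexity of every fixed window length.

Section 2 states the models. Section 3 treats the periodic, cumulative and global constraints. Section 4 proves the undecidability results, and Section 5 deals with finite horizons. Open questions are listed in Section 6.

## 2. Mathematical programming models

One item is supplied through $M$ modes. We use the notation of [1].

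**Parameters** (all rational):

- $d_t\ge0$: demand in period $t$.
- $h_t\ge0$: cost of holding one unit at the end of period $t$.
- $p_t^m,f_t^m\ge0$: unit cost and setup cost of mode $m$ in period $t$.
- $\bar e_t^m=e_t^m-E_t^{\max}$: unit emission of mode $m$ minus the limit.

**Variables:**

- $x_t^m$: quantity supplied with mode $m$ in period $t$.
- $y_t^m$: corresponding setup variable.
- $s_t$: stock at the end of period $t$, with $s_0=0$.

For a horizon of $T$ periods, the formulation is

$$\min\ \sum_{t=1}^T\sum_{m=1}^M(p_t^mx_t^m+f_t^my_t^m)+\sum_{t=1}^Th_ts_t\tag{1}$$

subject to, for all $t$ and $m$,

$$\sum_{m=1}^M x_t^m+s_{t-1}-s_t=d_t,\tag{2}$$

$$x_t^m\le(d_t+\dots+d_T)\,y_t^m,\tag{3}$$

$$x_t^m\ge0,\qquad s_t\ge0,\qquad y_t^m\in\{0,1\}.\tag{4}$$

### 2.1. Carbon emission constraints

Let $X_t=\sum_mx_t^m$ and $E_t=\sum_m\bar e_t^mx_t^m$. We call $E_t$ the *emission* of period $t$. It is measured relative to the limit and may be negative. Each of the four problems adds one family of constraints:

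- ULS-PC (periodic): $E_t\le0$ for all $t$.
- ULS-CC (cumulative): $E_1+\dots+E_t\le0$ for all $t$.
- ULS-GC (global): $E_1+\dots+E_T\le0$.
- ULS-RC (rolling): $E_{t-R+1}+\dots+E_t\le0$ for $t=R,\dots,T$.

A *window* is a set of $R$ consecutive periods. Its *slack* is minus its total emission. Our reductions specify only the values $\bar e_t^m$. These always come from nonnegative emission factors and a constant limit, by taking the limit large enough.

### 2.2. Long-run average cost

In Sections 3 and 4, all data repeat with a *season* of $P$ periods, and an instance lists the data of one season. Let $D$ and $H$ be the sums of $d_t$ and $h_t$ over a season. We assume that

$$D>0,\qquad H>0,\qquad \bar e_1^m<0\ \text{ for some mode } m.\tag{5}$$

For each of the four problems, let $\mathrm{OPT}(T)$ be the optimal cost for horizon $T$. The *long-run cost* is

$$\gamma=\liminf_{T\to\infty}\mathrm{OPT}(T)/T.$$

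All results also hold with $\limsup$. Terms written $O(1)$ may depend on the instance, but not on $T$.

## 3. The long-run problem with the periodic, cumulative or global carbon emission constraint

We extend the cycle formulation of Graves and Orlin [6] by one side constraint.

**Theorem 1.** *Under (5), the long-run costs of ULS-PC, ULS-CC and ULS-GC are rational and computable in polynomial time. The last two are equal. In each case $\mathrm{OPT}(T)=\gamma T+O(1)$.*

**Proof.** We begin with ULS-CC and ULS-GC. Take one node for each residue modulo $P$. An arc $a=(i,m,n)$ goes from node $i$ to node $i+n$. It represents an order with mode $m$, placed in a period congruent to $i$, that covers the demand of $n\ge1$ periods. Let $n_a$, $c_a$ and $E_a$ be its length, cost and emission. No setup is charged if its quantity is zero.

Let $f_{\max}$ be the largest setup cost, and let $\bar n=P(1+\lceil f_{\max}/(DH)\rceil)$. An arc with $n>\bar n$ can be split into $(i,m,P)$ and $(i,m,n-P)$. This preserves the emission and saves at least $f_{\max}$ in holding costs, so it does not increase the cost. We therefore keep only the arcs with $n\le\bar n$, and consider

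$$\min\Big\{\sum_ac_az_a:\ z\ge0\text{ is a circulation},\ \sum_an_az_a=1,\ \sum_aE_az_a\le0\Big\}.\tag{6}$$

By (5), some loop $a_0=(1,m,P)$ has negative emission, so (6) is feasible. Its dual maximizes $g$ subject to $\lambda\ge0$ and

$$c_a+\lambda E_a\ge g\,n_a+\pi_j-\pi_i\quad\text{for every arc }a\text{ from }i\text{ to }j.\tag{7}$$

Fix $i$, $m$ and $r\in\{1,\dots,P\}$, and write $n=qP+r$. For $q\ge1$, the difference between the two sides of (7) is a quadratic in $q$ with leading coefficient $DH/2$. Hence (7) can be separated in polynomial time, and the ellipsoid method [7] finds an optimal $(g,\lambda,\pi)$ in polynomial time.

*Lower bound.* The cost of a feasible ULS-GC plan is at least its cost under the modified unit prices $p_t^m+\lambda\bar e_t^m$. Remove the units that are still in stock at time $T$. Since $H>0$, such a unit has a nonnegative modified cost, holding included, unless it is supplied in the last $O(1)$ periods. By (3), only $O(1)$ units are supplied in these periods. The removal thus raises the modified cost by at most $O(1)$.

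Among plans without final stock, the modified cost is minimized by a plan that orders only at zero stock, with one mode per order [17]. Such a plan is a walk of total length $T$. Splitting its long arcs and summing (7) gives the lower bound $gT-O(1)$.

*Upper bound.* Decompose an optimal solution of (6) into cycles. Optimizing their weights is a linear program with two constraints, so two cycles suffice. Let $C_1$ be the one with the lower emission per period, and let $\alpha$ be its share of time. Let $C_2$ be the other.

Starting at node 1, follow $C_1$ for $\alpha T+O(1)$ periods and then $C_2$ for the remaining time. This uses two connecting arcs and a truncated last arc. The cost is $gT+O(1)$, and the cumulative emission never exceeds a constant independent of $T$. Start instead with a suitable constant number of copies of $a_0$, and apply this construction to the remaining horizon. The plan is then feasible for ULS-CC, and hence for ULS-GC. Both long-run costs therefore equal $g$.

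Finally, Theorem 2 of [1] transforms ULS-PC, period by period and in polynomial time, into a problem without carbon constraints. The new problem has at most $M^2$ fixed-plus-linear modes per period, and at least one in period 1. The argument above applies with all $E_a=0$. It needs only one cycle, reached by one arc from node 1. □

## 4. The long-run problem with the rolling carbon emission constraint

We first show that solvability of a simple three-term recurrence is undecidable. We then build instances in which a cost lower bound is attained exactly when the recurrence has a solution.

### 4.1. A switched recurrence

A *switched recurrence* is given by rationals $c_k>0$ and sets

$$\Theta_k\in\big\{\{\tfrac12\},\{1\},\{2\},\{1,2\}\big\},$$

both periodic in $k$ with some period $n$. A *solution* is an infinite sequence of reals $w_k\ge0$ and coefficients $\theta_k\in\Theta_k$ such that

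$$\theta_kw_k+w_{k+1}+w_{k+2}=c_k,\qquad k=0,1,2,\dots\tag{8}$$

We call $k$ a *choice index* if $\Theta_k=\{1,2\}$.

To construct recurrences, we use *programs* acting on two real registers $(\xi,\zeta)$. A program is a finite sequence of instructions of the following kinds:

- the *rotation* $\rho:(\xi,\zeta)\mapsto(\zeta,-\xi-\zeta)$, which satisfies $\rho^3=I$;
- $\xi\leftarrow2\xi$, or $\xi\leftarrow\xi/2$, or $\xi\leftarrow\xi+\beta$ with $\beta$ rational;
- the *test* $\xi\ge0$, which aborts the execution if it fails;
- the *optional doubling*, which tests $\xi\ge0$ and then either doubles $\xi$ or leaves it unchanged.

Programs have no conditional jumps. The next lemma shows that they can nevertheless distinguish cases. A *rule* consists of a compact axis-parallel rectangle with rational corners and a map

$$(\xi,\zeta)\mapsto(2^a\xi+\beta,\ 2^{a'}\zeta+\beta'),$$

where $a,a'$ are integers and $\beta,\beta'$ are rational.

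**Lemma 1.** *For every finite nonempty set of rules, one can compute a program with the following property. From any point of $\mathbb R^2$, the results of its non-aborted executions are exactly the images of that point under the rules whose rectangles contain it. Moreover, optional doublings are only applied to values $\xi\ge1$.*

**Proof.** We build four successively stronger operations.

*(a) Linear maps.* Let $\Delta(\xi,\zeta)=(2\xi,\zeta)$. With products read from right to left,

$$\Delta_1=\rho^{-1}\Delta\rho:\ (\xi,\zeta)\mapsto(\xi-\zeta,\ 2\zeta),$$

$$V=\Delta_1^{-1}\Delta\Delta_1\Delta^{-1}:\ (\xi,\zeta)\mapsto(\xi-\zeta,\ \zeta),$$

$$S=\rho V:\ (\xi,\zeta)\mapsto(\zeta,\ -\xi).$$

These maps and their inverses are programs, because $\rho^{-1}=\rho^2$. As $S$ and $V$ generate $\mathrm{SL}_2(\mathbb Z)$, every matrix of this group is available. In particular, any instruction can be applied to $\pm\xi$ or $\pm\zeta$, and either register can be tested against an interval.

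The program starts by testing membership in a box that contains all the rectangles. From then on, a bound $K$ on the absolute values of the registers can be computed before each operation.

*(b) Optionally adding a vector.* Given $\beta$, let $A=10(K+|\beta|+1)$. Add $A$ to $\xi$, double optionally, add $2\beta$, and double optionally. Both doublings act on values at least 1. The four possible results are

$$\xi+A+2\beta,\qquad2\xi+2A+2\beta,\qquad2\xi+2A+4\beta,\qquad4\xi+4A+4\beta.$$

Exactly the middle two lie in $[3A/2,3A]$. Test this interval, subtract $2A+2\beta$, and halve. The result is $\xi$ or $\xi+\beta$. Every rational vector is the image of some $(\beta,0)$ under a matrix of $\mathrm{SL}_2(\mathbb Z)$. By conjugation, we can optionally add any rational vector.

*(c) Adding exactly one of the vectors $v_1,\dots,v_J$.* Take $A>2(K+\sum_j\|v_j\|_\infty)$. Optionally add $v_j+(A,0)$ for each $j$, test $\xi\in[A/2,3A/2]$, and subtract $A$ from $\xi$.

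*(d) Applying a rule.* Number the rules $1,\dots,J$, and let $L$ be a large number fixed below. Add one of the vectors $(0,jL)$. We call $jL$ the *mark*. The *content* is the pair of register values with the mark removed. While the mark is on one register, the content of the other can be tested and scaled directly.

To move the mark from $\zeta$ to $\xi$, add one of the vectors $(iL,-iL)+v_i$ and test $|\zeta|\le L/2$. Here the $v_i$ are any prescribed rational vectors. Only $i=j$ passes the test, and the content is translated by $v_j$. The mark can be moved back in the same way. We can therefore translate the content by a vector that depends on $j$. This lets us test each coordinate against the rectangle of rule $j$.

We can also double a coordinate for prescribed values of $j$ only. Keep the mark on the other register, and let $A=10(K'+1)$, where $K'$ bounds the content. Add $A$ to the coordinate if it is to be doubled for $j$, and $2A$ otherwise. Then double optionally, test the interval $[3A/2,3A]$, and subtract $2A$. Only the intended option passes, and the optional doubling acts on a value at least 1.

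Repeating this operation, together with unconditional halvings, gives the scalings of rule $j$. We then add its translation. Finally, with the mark on $\zeta$, we remove it by adding one of the vectors $(0,-iL)$ and testing $|\zeta|\le L/2$.

The bounds on the content do not depend on $L$, even when a wrong $v_i$ is added. We compute them first and take $L$ larger than twice all of them. The constants inside the uses of (b) and (c) are fixed last. □

Consider a Turing machine with a two-way infinite tape, whose head moves at each step. It is *immortal* if it runs forever from some configuration, with arbitrary state and arbitrary infinite tape content. Otherwise it is *mortal*. Hooper [8] proved that immortality is undecidable.

**Lemma 2.** *From a Turing machine one can compute a switched recurrence such that:*

*(i) $n$ is not divisible by 3, all $c_k\ge1$, and distinct choice indices differ by at least 3;*

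*(ii) if the machine is immortal, there is a solution with $w_k\ge1$ at every choice index;*

*(iii) if the machine is mortal, there are $\ell\in\mathbb N$ and $\eta>0$ such that any values $w_k\ge0$, $\theta_k\in\Theta_k$ violate one of any $\ell$ consecutive equations (8) by at least $\eta$.*

**Proof.** *From the machine to rules.* We use the standard planar encoding [4,11,13]. Number the states and the symbols from 0. Let $B$ be a power of two that is at least twice the number of symbols. For a symbol $a$, let $g_a(r)=(2a+r)/B$. The intervals $g_a([0,1])$ are disjoint subsets of $[0,1]$.

Suppose that in state $q$, reading $a$, the machine writes $a'$ and enters state $q'$. If it moves right, we create the rule

$$(2q+g_a(r),\ l)\mapsto(2q'+r,\ g_{a'}(l)),\qquad r,l\in[0,1].$$

If it moves left, we create for each symbol $b$ the rule

$$(2q+g_a(r),\ g_b(l))\mapsto(2q'+g_b(g_{a'}(r)),\ l),\qquad r,l\in[0,1].$$

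Encode a half-tape $a_0a_1\cdots$ by the real number $g_{a_0}(g_{a_1}(\cdots))$. The first register holds the state and the half-tape starting at the head. The second holds the left half-tape. An infinite run then gives an infinite sequence of rule applications.

Conversely, decode any $r\in[0,1]$ as follows. If $r=g_a(r')$ with $r'\in[0,1]$, output $a$ and continue with $r'$. Otherwise output the symbol 0 forever. Each rule maps a decoded configuration to its successor. Hence the program of Lemma 1 can be repeated forever from some point if and only if the machine is immortal.

*From the program to a recurrence.* A *step* is a map

$$(\xi,\zeta)\mapsto(\zeta,\ -\theta\xi-\zeta-\beta),$$

possibly preceded by the test $\xi\ge0$. The rotation is one step. Every other instruction is one step followed by two rotations, with $\theta\in\{1,2\}$ for an optional doubling. Steps with a test are therefore at least three apart.

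Let $n$ be the number of steps. The program $S^4$ acts as the identity and contains 28 rotation instructions, so its number of steps is congruent to 1 modulo 3. By appending it if necessary, we ensure that $3\nmid n$.

Repeat the program, and let $\xi_k$ be the first register before step $k$. The second register is then $\xi_{k+1}$. Infinite executions are exactly the sequences satisfying

$$\theta_k\xi_k+\xi_{k+1}+\xi_{k+2}=-\beta_k,\qquad\theta_k\in\Theta_k,$$

with $\xi_k\ge0$ at the steps with a test.

Compute a number $N\ge1+\max_k|\beta_k|$ that bounds the absolute values of the registers during any pass starting in the box of Lemma 1. Put $N_k=0$ if step $k$ has a test, and $N_k=N$ otherwise. The substitution $w_k=\xi_k+N_k$ gives (8) with

$$c_k=\theta_kN_k+N_{k+1}+N_{k+2}-\beta_k.$$

This is well defined, since $N_k=0$ at choice indices. Also $c_k\ge1$, since $N_{k+1}+N_{k+2}\ge N$. This proves (i). An infinite run of the machine gives a solution as in (ii), and every solution gives an infinite execution.

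Finally, suppose that no pair $(\ell,\eta)$ as in (iii) exists. By periodicity, for every $i$ the first $i$ equations can be satisfied within $1/i$. The variables in these equations are uniformly bounded, since they are nonnegative and have coefficients at least $1/2$. A diagonal subsequence converges to a solution, so the machine is immortal. □

### 4.2. Two modes and a window of at least three periods

In the first reduction, the stock balance over three periods expresses one equation (8). Tight windows then copy two of its variables into the next equation.

**Theorem 2.** *Fix $R\ge3$. Given seasonal data satisfying (5) and a rational $\gamma^*$, it is undecidable whether the long-run cost of ULS-RC is at most $\gamma^*$, even if $M=2$.*

**Proof.** Take the recurrence of Lemma 2, and first let $R=3$. Put $\chi_k=1$ if $k$ is a choice index, and $\chi_k=0$ otherwise. Group $k$ consists of the four periods of Table 1. Where only one value of $\bar e$ is listed, the two modes are identical. The unit costs are $p_t^m=3-\Lambda_t\bar e_t^m$, which are nonnegative.

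**Table 1.** Parameters of group $k$.

| Period $t$ | $d_t$ | $\bar e_t^m$ | $f_t^m$ | $h_t$ | $\Lambda_t$ |
|---|---|---|---|---|---|
| $4k+1$ | $\chi_k$ | $-1/\theta$, $\theta\in\Theta_k$ | $\chi_k/2$ | 0 | 2 |
| $4k+2$ | 0 | $-1$ | 0 | 0 | 2 |
| $4k+3$ | $c_k-\chi_k$ | $-1$ | 0 | 1 | 2 |
| $4k+4$ | $c_k$ | $-1$ and $+1$ | 0 | 1 | 3 |

Let

$$\gamma^*=\frac1{4n}\sum_{k=0}^{n-1}\Big(6c_k+\frac{\chi_k}2\Big).$$

We show that $\gamma=\gamma^*$ if the machine is immortal, and $\gamma>\gamma^*$ otherwise.

Consider a feasible plan. Call a window *marked* if it contains a multiple of 4. Period $t$ lies in exactly $\Lambda_t$ marked windows, if we count those that extend beyond $[1,T]$ and set $E_t=0$ there. The variable supplying cost is thus $3\sum_tX_t$ plus the total slack of the marked windows. Windows extending beyond the start have nonnegative slack. Those extending beyond the end have slack at least $-O(1)$, by (3).

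Let $F_k$ be the setup cost paid in period $4k+1$, and let $\sigma_k$ be the total slack of the three windows containing period $4k+4$. For $4k+6\le T$, define the *residual*

$$r_k=s_{4k}+s_{4k+3}+F_k-\chi_k/2+\sigma_k.$$

Since $\sum_tX_t\ge\sum_td_t$, we obtain

$$\text{cost}\ \ge\ \gamma^*T+\sum_kr_k-O(1).\tag{9}$$

At a choice index, making no setup in period $4k+1$ forces $s_{4k}\ge1$, and making two gives $F_k=1$. Hence $r_k\ge0$ for all $k$, and $r_k<1/2$ implies $F_k=\chi_k/2$.

Assume that the machine is mortal, and put $w_k=-E_{4k+1}\ge0$. Suppose that $r_k,r_{k+1}<1/2$. Then $X_{4k+1}=\theta_kw_k$ for some $\theta_k\in\Theta_k$, and (2) gives

$$|\theta_kw_k+X_{4k+2}+X_{4k+3}-c_k|\le r_k.$$

Subtracting the slacks of consecutive marked windows gives

$$|X_{4k+2}-w_{k+1}|\le r_k,\qquad|X_{4k+3}-X_{4k+6}|\le r_k,\qquad|X_{4k+6}-w_{k+2}|\le r_{k+1}.$$

Equation $k$ of (8) is thus violated by at most $3r_k+r_{k+1}$. By Lemma 2(iii), one of any $\ell+1$ consecutive residuals is at least $\min(1/2,\eta/4)$. Then (9) gives $\gamma>\gamma^*$.

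Assume now that the machine is immortal, and take the solution of Lemma 2(ii). In the first three periods of group $k$, supply $\theta_kw_k$, $w_{k+1}$ and $w_{k+2}$, using the mode with $\bar e=-1/\theta_k$ in the first. In the fourth, supply $c_k$ units with emission $w_{k+1}+w_{k+2}\in[0,c_k]$, by mixing the two modes. All demands are met, and the emissions of the group are

$$-w_k,\qquad-w_{k+1},\qquad-w_{k+2},\qquad w_{k+1}+w_{k+2}.$$

Marked windows are tight, the other windows have nonpositive emission, and all residuals vanish.

For horizon $T$, follow this plan up to the last period of the form $4k+3$. Afterwards, supply each demand in its own period with a mode having $\bar e<0$. This plan is feasible and costs $\gamma^*T+O(1)$. With (9), we get $\gamma=\gamma^*$.

For $R>3$, insert $R-3$ *idle* periods after every third period, with $d=h=\bar e=0$, $p=3$ and $f=1$. The data remain seasonal. Each window contains exactly three consecutive original periods, and each such triple lies in a window. Add the setup costs of each idle period to the residual of the group containing the next original period. Residuals remain nonnegative, and a residual below $1/2$ excludes such setups. The proof then applies with $\gamma^*$ multiplied by $3/R$. □

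### 4.3. Six time-invariant modes

The previous reduction uses seasonal costs and emission factors. We now show that seasonal demand is enough.

**Table 2.** The fixed plant. The holding cost is $h=12$ in every period.

| Mode $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $f^m$ | 3 | 25 | 77 | 106.75 | 116.75 | 206.5 |
| $p^m$ | 9 | 7 | 3 | 1 | 1/2 | 0 |
| $\bar e^m$ | 2 | $-2$ | 0 | 1 | $-1/4$ | $-1/6$ |

Economies of scale let the size of a demand select the mode that supplies it. We choose demands for which just-in-time supply slightly violates some windows. The planner repairs these violations by supplying small quantities one period early with a cleaner mode. A repair with no waste is a solution of (8).

**Theorem 3.** *Fix $R\ge7$ and the plant of Table 2. Given the demands of one season and a rational $\gamma^*$, it is undecidable whether the long-run cost of ULS-RC is at most $\gamma^*$.*

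**Proof.** First let $R=7$, and take the recurrence of Lemma 2. Since $3\nmid n$, the polynomial $1+z+z^2$ vanishes at no $n$th root of unity. There is therefore a unique $n$-periodic rational sequence $(\delta_k)$ with

$$2(\delta_k+\delta_{k+1}+\delta_{k+2})=c_k.\tag{10}$$

Scaling all $c_k$ by a positive constant preserves solvability and property (iii). We scale so that $c_k\le1/100$ and $|\delta_k|\le1/100$.

*The instance.* Group $k$ consists of periods $3k+1$, $3k+2$ and $3k+3$, with the demands of Table 3.

**Table 3.** Demands and regular modes of group $k$.

| $\Theta_k$ | Demands | Regular modes |
|---|---|---|
| $\{1/2\}$ | $24,\ 12,\ 10+\delta_k$ | $(5,2,1)$ |
| $\{1\}$ | $120,\ 14,\ 10+\delta_k$ | $(5,3,1)$ |
| $\{2\}$ | $276,\ 16,\ 10+\delta_k$ | $(6,4,1)$ |
| $\{1,2\}$ | $180,\ 15,\ 10+\delta_k$ | $(6,3,1)$ or $(5,4,1)$ |

With regular modes and no stock, the first two periods have total emission $-30$, and the third has emission $20+2\delta_k$. Let $\bar C_k$ be the resulting cost. It is the same for both triples in the last row. Define

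$$\gamma^*=\frac1{3n}\sum_{k=0}^{n-1}(\bar C_k+c_k).$$

Let $W_k$ be the window formed by the last period of group $k$ and all of groups $k+1$ and $k+2$. By (10), its emission with regular modes and no stock is $c_k$.

*Classification of groups.* Consider a feasible plan, and charge the holding cost $12s_{t-1}$ to period $t$. Since $X_t+s_{t-1}\ge d_t$, period $t$ costs at least its setups plus $d_t$ times the lowest unit cost of a mode set up in $t$. With no setup, it costs at least $12d_t$.

Table 4 lists the values of $f^m+p^md$ that matter. We call the modes of its middle column *permitted*.

**Table 4.** Cost of supplying a demand with one mode.

| $d$ | Permitted modes (cost) | Best other mode (cost) |
|---|---|---|
| $10+\delta$ | 1 ($93+9\delta$) | 2 ($95+7\delta$) |
| 12 | 2 (109) | 1 (111) |
| 14 | 3 (119) | 4 (120.75) |
| 15 | 4 (121.75), 3 (122) | 5 (124.25) |
| 16 | 4 (122.75) | 5 (124.75) |
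| 24 | 5 (128.75) | 4 (130.75) |
| 120 | 5 (176.75) | 6 (206.5) |
| 180 | 6 (206.5), 5 (206.75) | 4 (286.75) |
| 276 | 6 (206.5) | 5 (254.75) |

A second setup costs at least 3, and $12d$ exceeds the minimum of each row by more than 26. So a period costs at least $7/4$ more than its row minimum, unless it has exactly one setup and this setup is of a permitted mode.

Let $\varepsilon_k$ be the cost of group $k$ minus $\bar C_k$. According to its setups, a group is of one of four kinds:

- *regular*, if its setups are exactly a triple of its row in Table 3;
- *cheap*, if $k$ is a choice index and the setups are $(6,4,1)$;
- *dear*, if $k$ is a choice index and the setups are $(5,3,1)$, in which case $\varepsilon_k\ge1/4$;
- *faulty* otherwise, in which case $\varepsilon_k\ge7/4-1/4=3/2$.

Consider a regular or cheap group with modes $(a,b,1)$. Let $\kappa_k=1$ if it is cheap, and $\kappa_k=0$ otherwise. Put

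$$w_k=(2-\bar e^b)\,s_{3k+2},\qquad\theta_k=\frac2{2-\bar e^b}\in\Theta_k.$$

By (2),

$$\varepsilon_k=(12-p^a)s_{3k}+(12+p^a-p^b)s_{3k+1}+(3+p^b)s_{3k+2}+9s_{3k+3}-\kappa_k/4.$$

Since $3+p^b=6-2\bar e^b$ for $b=2,3,4$, it follows that

$$\varepsilon_k\ge(2+\theta_k)w_k+s_{3k}+5s_{3k+1}+s_{3k+3}-\kappa_k/4.\tag{11}$$

Similarly, $\bar e^a<0$ and $\bar e^a-\bar e^b\ge-2$ give

$$E_{3k+3}\ge20+2\delta_k-\theta_kw_k,\tag{12}$$

$$E_{3k+1}+E_{3k+2}+E_{3k+3}\ge-10+2\delta_k+15\kappa_k-w_k-2s_{3k+1}.\tag{13}$$

*Lower bound.* Each group $k$ distributes an amount of at most $\varepsilon_k$ as follows.

- A regular or cheap group gives $\theta_kw_k$ to $W_k$. It gives $w_k+2s_{3k+1}-\kappa_k/8$ to each of $W_{k-1}$ and $W_{k-2}$, and it keeps $s_{3k}+s_{3k+1}+s_{3k+3}$. This is allowed by (11).
- A dear group gives $1/12$ to each of these three windows, and a faulty group gives $1/2$ to each. They keep nothing.

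Let $Z_k$ be the total that $W_k$ receives from groups $k$, $k+1$ and $k+2$. At most one of these groups has a choice index. If one of them is faulty, then $Z_k\ge1/2-1/8$. If none is faulty and one is dear, then $Z_k\ge1/12$. Otherwise, (10), (12), (13) and the constraint on $W_k$ give

$$Z_k\ge c_k+(15-\tfrac18)(\kappa_{k+1}+\kappa_{k+2}).$$

Thus $Z_k\ge c_k$ in every case. Moreover, $Z_k\ge c_k+1/20$ if group $k+1$ is not regular.

Let $r_k$ be $Z_k-c_k$ plus the amount kept by group $k$. Then $r_k\ge0$. Summing over the windows $W_k$ inside the horizon shows that (9) holds.

*Mortal machine.* Suppose that $r_{k-1},\dots,r_{k+2}$ are all below $1/20$. Then groups $k$, $k+1$ and $k+2$ are regular, and

$$\theta_kw_k+w_{k+1}+w_{k+2}-c_k=(Z_k-c_k)-2s_{3k+4}-2s_{3k+7}.$$

The absolute value of the right-hand side is at most $r_k+2r_{k+1}+2r_{k+2}$. By Lemma 2(iii), one of any $\ell+3$ consecutive residuals is at least $\min(1/20,\eta/5)$. Hence $\gamma>\gamma^*$.

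*Immortal machine.* Take a solution of (8). In group $k$, use the regular triple whose second mode corresponds to $\theta_k$. Set $s_{3k+2}=\theta_kw_k/2\le1/200$, and hold no other stock.

Every $W_k$ is then tight. The total emission of a group is below $-9.9$. Its three periods have emissions below $0$, $16.1$ and $20.1$, and the first two sum to less than $-29.9$. A window starting in the first period of a group therefore has negative emission. A window starting in the second has emission below $16.1+20.1-9.9-29.9<0$.

If the horizon ends inside a group, we hold no stock in that group, and these bounds remain valid. The plan is feasible. Its cost is

$$\sum_k\big(\bar C_k+(2+\theta_k)w_k\big)+O(1)=\sum_k(\bar C_k+c_k)+O(1)=\gamma^*T+O(1),$$

where the first equality follows by summing (8). Hence $\gamma=\gamma^*$.

*Longer windows.* For $R>7$, insert $R-7$ periods of zero demand before every second group, and count them in that group. A setup in such a period costs at least 3, and we then classify the group as faulty. Otherwise these periods only add holding costs, so (11)–(13) still hold.

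A window starting in an original period contains exactly seven consecutive original periods. In a window starting in an inserted period, the original periods form exactly two full groups, so its emission is negative in the plan above. The proof applies with $\gamma^*$ multiplied by $6/(R-1)$. □

A *cyclic plan* is a sequence $(x_t,y_t,s_t)_{t\in\mathbb Z}$ that repeats after a whole number of seasons. It must satisfy (2), (4) and all rolling constraints, and may supply only with modes that are set up. Without carbon constraints, some cyclic plan attains the long-run cost [6]. With the rolling constraint this fails, however long the cycle may be.

**Corollary 1.** *For the plant of Table 2 and every $R\ge7$, there is a seasonal demand for which every cyclic plan has an average cost strictly larger than the long-run cost of ULS-RC.*

**Proof.** The inequalities in the proof of Theorem 3 hold for cyclic plans. Summing them over a cycle shows that the average cost is at least $\gamma^*$, and that it is larger if the machine is mortal. For a given cycle length, the existence of a cyclic plan with average cost at most $\gamma^*$ can be decided by solving finitely many linear programs.

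If the statement were false, enumerating cycle lengths would recognize every immortal machine in finite time. Mortal machines can also be recognized in finite time. Indeed, by compactness, a mortal machine halts within some number of steps common to all configurations, and each candidate number can be checked. Immortality would then be decidable, contradicting [8]. □

## 5. The finite-horizon problem with a short rolling window

We return to the finite-horizon setting of [1], where the case $R=1$ is polynomial. The copying mechanism of Theorem 2 shows that this is the only polynomial window length, unless *P* = *NP*. We encode an exact cover by a product of primes, as in the classical reduction to Subset Product [5].

**Theorem 4.** *For every fixed $R\ge2$, the finite-horizon ULS-RC problem with time-dependent data is strongly NP-hard, even if $M=2$.*

**Proof.** We reduce from Exact Cover by 3-Sets [5], with ground set $\{1,\dots,n\}$. There are $\Omega(n^3/\log n)$ primes below $n^3$ [9]. The range $[1,n^3]$ is covered by $O(n\log n)$ intervals whose endpoints have ratio $1+1/n$. For $n$ large enough, which we may assume, we can thus find primes

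$$q_0<q_1<\dots<q_n\le\min\{(1+1/n)q_0,\ n^3\}.$$

Put $\mu_i=q_i/q_0$, and $\mu(U)=\prod_{i\in U}\mu_i$ for each triple $U$. Then $\prod_i\mu_i<3$. A subfamily of triples is an exact cover if and only if the product of its values $\mu(U)$ equals $\prod_i\mu_i$.

First let $R=2$. A *block* $(\mathcal A,\beta)$ consists of two periods. The first has demand 1, setup cost $1/2$, zero holding cost, and modes with $\bar e=-\alpha$ for $\alpha\in\mathcal A$. The second has demand 3 and $\bar e=-\beta$. We arrange the following items in order:

1. an initial period with demand 3 and $\bar e=-1$;
2. for each triple $U$, the blocks $(\{1,\mu(U)\},1)$ and $(\{1\},1)$;
3. for each element $i$, the blocks $(\{1\},1)$ and $(\{1\},\mu_i)$;
4. a final period with demand 3 and $\bar e=-1$.

Before each block and before the final period, we insert a *link* period with demand 3 and two modes with $\bar e=\pm1$. All setup costs not yet specified are 0, and all holding costs not yet specified are 1. Unit costs are $2-2\bar e$ in links and $2-\bar e$ elsewhere.

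Each period that is not a link is adjacent to exactly one link. The variable supplying cost is therefore $2\sum_tX_t$ plus the total slack of the windows containing a link. Each block either pays a setup in its first period or receives at least one unit of stock, at cost at least 1. With $b$ blocks, the total cost is thus at least $2\sum_td_t+b/2$. Equality holds if and only if:

- stock is held only between the two periods of a block;
- the first period of each block has exactly one setup;
- every window containing a link is tight.

In such a plan, let $w$ be the emission of the link before a block, and let the block use $\alpha\in\mathcal A$. It supplies $w/\alpha$ and then $4-w/\alpha$ units, so the next link has emission $\beta(4-w/\alpha)$. The two blocks of a triple $U$ thus map $w$ to $w$ or to $w/\mu(U)$. The two blocks of an element $i$ map $w$ to $\mu_iw$. The first and last links both have emission 3, so the selected triples form an exact cover.

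Conversely, given an exact cover, all the values $w$ and $w/\alpha$ defined in this way lie in $[1,3]$. All demands are met, and each link can produce its required emission. The plan is feasible and attains the bound.

Multiplying all costs and emissions by $2q_0^3$ gives integer data bounded by a polynomial in $n$. For $R>2$, insert $R-2$ idle periods after every second period, with $d=h=\bar e=0$, $p=2$ and $f=1$. A setup in an idle period costs 1 and can spare the setup of at most one block. A plan attaining the bound therefore makes no such setup, and its window constraints are those of the case $R=2$. □

## 6. Conclusion and further research directions

Finite-horizon *NP*-hardness places the cumulative, global and rolling constraints in one class. The long-run criterion shows that they are very different. Under (5), a single carbon price accounts for the cumulative and global constraints, and two cycles describe an asymptotically optimal plan. Overlapping windows can instead pass real quantities forward indefinitely. For $R\ge3$ this is enough to simulate any Turing machine, and for $R\ge7$ the simulation needs no time-dependent data other than the demand.

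Our negative results concern exact optimization. They do not rule out computing the long-run cost to a prescribed accuracy, and the effort this requires deserves study.

Two exact questions also remain. The first is the long-run problem for $R=2$, where our construction carries only one real register. The second is the fully stationary problem, in which the demand is constant as well.

## References

[1] N. Absi, S. Dauzère-Pérès, S. Kedad-Sidhoum, B. Penz, C. Rapine, Lot sizing with carbon emission constraints, European Journal of Operational Research 227 (2013) 55–61.

[2] N. Absi, S. Dauzère-Pérès, S. Kedad-Sidhoum, B. Penz, C. Rapine, The single-item green lot-sizing problem with fixed carbon emissions, European Journal of Operational Research 248 (2016) 849–855.

[3] S. Benjaafar, Y. Li, M. Daskin, Carbon footprint and the management of supply chains: insights from simple models, IEEE Transactions on Automation Science and Engineering 10 (2013) 99–116.

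[4] V.D. Blondel, O. Bournez, P. Koiran, C.H. Papadimitriou, J.N. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, Theoretical Computer Science 255 (2001) 687–696.

[5] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, 1979.

[6] S.C. Graves, J.B. Orlin, The infinite-horizon dynamic lot-size problem with cyclic demand and costs, Working Paper OR 101-80, MIT Operations Research Center, 1980.

[7] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[8] P.K. Hooper, The undecidability of the Turing machine immortality problem, Journal of Symbolic Logic 31 (1966) 219–234.

[9] A.E. Ingham, The Distribution of Prime Numbers, Cambridge University Press, 1932.

[10] J. Kari, The tiling problem revisited, in: Machines, Computations, and Universality, Lecture Notes in Computer Science 4664, Springer, 2007, pp. 72–79.

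[11] P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, Theoretical Computer Science 132 (1994) 113–128.

[12] J. Löfberg, The global asymptotic stability problem for linear MPC is undecidable, arXiv:2609.09930, 2026.

[13] C. Moore, Unpredictability and undecidability in dynamical systems, Physical Review Letters 64 (1990) 2354–2357.

[14] J.B. Orlin, The complexity of dynamic languages and dynamic optimization problems, in: Proceedings of the 13th ACM Symposium on Theory of Computing, 1981, pp. 218–227.

[15] S.-L. Phouratsamay, T.C.E. Cheng, The single-item lot-sizing problem with two production modes, inventory bounds, and periodic carbon emissions capacity constraints, Operations Research Letters 47 (2019) 339–343.

[16] M.J. Retel Helmrich, R. Jans, W. van den Heuvel, A.P.M. Wagelmans, The economic lot-sizing problem with an emission capacity constraint, European Journal of Operational Research 241 (2015) 50–62.

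[17] H.M. Wagner, T.M. Whitin, Dynamic version of the economic lot size model, Management Science 5 (1958) 89–96.
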